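\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A law of large numbers for positively correlated Gaussian voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that voters choose between two candidates by thresholding jointly
Gaussian signals, and that all of them lean towards the same candidate by at
least a fixed amount. We show that if no two signals are negatively
correlated, then every monotone neutral voting rule on which each voter has a
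small effect elects that candidate with high probability. Nothing else is
assumed about the correlations. Conversely, the statement fails if
arbitrarily weak negative correlations are allowed. For $k$ candidates we
prove a version for plurality rules with non-additive weights, with effects
measured on pairwise contests.

This gives an answer, for Gaussian voters, to a question of H\"aggstr\"om,
Kalai and Mossel. The proof rests on a coordinate-free form of Talagrand's
variance inequality, for functions whose gradients never make an obtuse angle
with one another. It also extends Russo's approximate zero-one law to all
thresholded Gaussian vectors with non-negative correlations.
\end{abstract}

\section{Introduction}

When voters are independent, Condorcet's jury theorem has little to do with
the majority rule. By the zero-one law of Russo~\cite{Russo}, sharpened by
Talagrand~\cite{Tal}, every monotone neutral rule with small influences turns
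a slight common bias into an almost certain victory. Kalai and
Mossel~\cite{KM} proved a version for symmetric rules and several candidates.

When the dependence between voters is arbitrary, hardly any rules survive.
H\"aggstr\"om, Kalai and Mossel~\cite{HKM} showed that only weighted
majorities do, and Neeman~\cite{Neeman} proved the corresponding result for
weighted pluralities. Problem~(3) of~\cite{HKM} asks for which distributions
small effects are enough for \emph{every} monotone rule. Positive dependence
is the natural guess, but~\cite{HKM} gives a counterexample built from the
Ising model on a tree.

We show that the guess is correct for the probit model, in which votes are
determined by Gaussian signals. Such signals are positively associated exactly
when their correlations are non-negative~\cite{Pitt}, and this turns out to be
the only assumption on the dependence that is needed.

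The earlier sharp threshold theorems for dependent variables need more
structure. Graham and Grimmett~\cite{GG} assume the FKG lattice condition,
which Gaussian votes need not satisfy. Koehler, Lifshitz, Minzer and
Mossel~\cite{KLMM} treat mixing Markov random fields of bounded degree. The
closest work is that of Muirhead, Rivera and Vanneuville~\cite{MRV}, who adapt
Chatterjee's theory of superconcentration~\cite{Chat} to planar Gaussian fields
with decaying correlations. We borrow their strategy of bounding the variance
of a critical level. Their bound comes from hypercontractivity. In our setting
there is no decay of correlations, and there may be no independent coordinates
in which the outcome is monotone, so we need a different argument. It is given
in Section~\ref{sec:var}.

\section{Definitions and results}

The candidates are the elements of $[k]=\{0,\dots,k-1\}$ and the voters are
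$1,\dots,n$. For $x\in[k]^n$, let $V_a=V_a(x)=\{i:x_i=a\}$. A function
$f:\{0,1\}^n\to\{0,1\}$ is \emph{monotone} if it is non-decreasing in each
coordinate, and \emph{neutral} if $f(1-x)=1-f(x)$. We write $\phi$ and $\Phi$
for the standard Gaussian density and distribution function, and $C$ for a
universal constant that may change from line to line.

\subsection{Generalized plurality functions}

Under a weighted plurality, the strength of a coalition is the sum of the
weights of its members. We drop the additivity.

\begin{definition}
A \emph{strength function} is a real function $\nu$ on the subsets of
$\{1,\dots,n\}$ such that $\nu(S)\le\nu(S')$ whenever $S\subset S'$. A function
$f:[k]^n\to[k]$ is a \emph{generalized plurality} with strength function $\nu$
if $f(x)=a$ implies $\nu(V_a)>\nu(V_b)$ for all $b\ne a$.
\end{definition}

\begin{example}
When $k=2$, every monotone neutral function is a generalized plurality: let
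$\nu(S)$ be the value of $f$ at the indicator of $S$. For any $k$, taking
$\nu(S)=\sum_{i\in S}(w_i+\theta2^{-i})$ with $w_i\ge0$ and a small $\theta>0$
gives weighted plurality, with ties broken by the first voter who supports a
tied candidate.
\end{example}

\subsection{Gaussian voters and their effects}

\begin{definition}
A \emph{Gaussian electorate} is given by unit vectors $u_1,\dots,u_n\in\R^d$
and real numbers $m_{ia}$. Let $g^0,\dots,g^{k-1}$ be independent standard
Gaussian vectors in $\R^d$. The utility of candidate $a$ for voter $i$ is
\[
U_{ia}=m_{ia}+\ip{u_i}{g^a},
\]
and the vote $X_i$ goes to the candidate of highest utility. The
\emph{correlation} of voters $i$ and $j$ is $\ip{u_i}{u_j}$. The electorate is
\emph{positively correlated} if $\ip{u_i}{u_j}\ge0$ for all $i,j$.
\end{definition}

For $k=2$, this says that $X_i=1$ when $G_i>0$, where
$G_i=(U_{i1}-U_{i0})/\sqrt2$. Every Gaussian vector $G$ with unit variances
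arises in this way.

\begin{definition}
Given a Gaussian electorate and a strength function, the \emph{effect of voter
$i$ on the contest between $a$ and $b$} is
\[
e_i^{ab}=P\big(\nu(V_a)\ge\nu(V_b)\,\big|\,U_{ia}>U_{ib}\big)
-P\big(\nu(V_a)\ge\nu(V_b)\,\big|\,U_{ia}<U_{ib}\big).
\]
\end{definition}

For a generalized plurality with $k=2$ this is exactly the effect
of~\cite{HKM},
\[
e_i=P(f(X)=1\mid X_i=1)-P(f(X)=1\mid X_i=0).
\]
For $k\ge3$ it differs from the effect in~\cite{Neeman}, which refers to the
overall winner and not to a pairwise contest.

\subsection{The main result}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Given $\delta,\epsilon>0$, there is a $\tau=\tau(\delta,\epsilon)>0$
with the following property. Consider a generalized plurality $f$, a positively
correlated Gaussian electorate, and two candidates $a,b$. If
\[
P(X_i=a)\ge P(X_i=b)+\delta\quad\text{and}\quad e_i^{ab}\le\tau
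\quad\text{for all } i,
\]
then $P(f(X)=b)\le\epsilon$. In particular, when $k=2$ this holds for every
monotone neutral $f$.

\item[(b)] Let $k=2$. For every $\tau>0$, there are a Gaussian electorate with
all correlations at least $-\tau$ and a monotone neutral $f$ such that
$P(X_i=1)=4/7$ and $|e_i|\le\tau$ for all $i$, but $P(f(X)=0)\ge1/20$.
\end{enumerate}
\end{theorem}

If the hypotheses of (a) hold for every $b\ne a$, then $a$ wins with
probability at least $1-(k-1)\epsilon$. As in~\cite{HKM,Neeman}, the bias is
assumed only of the marginals, and the effects are measured only under the
actual distribution of the votes. Behind part (a) is a zero-one law that does
not need neutrality.

\begin{theorem}\label{thm:russo}
Given $\delta,\epsilon>0$, there is a $\tau>0$ with the following property. Let
$G$ be a Gaussian vector with arbitrary means, unit variances and non-negative
correlations. Let $X_i$ and $X_i'$ be the indicators of $G_i>0$ and
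$G_i>\delta$. If $f:\{0,1\}^n\to\{0,1\}$ is monotone,
$P(f(X')=1)\ge\epsilon$, and the effects under the law of $X$ satisfy
$e_i\le\tau$ for all $i$, then $P(f(X)=1)\ge1-\epsilon$.
\end{theorem}

When all voters play the same role, there is no need to assume anything about
effects and we get a rate. For $0<\eta\le1$, define the increasing function
\[
\lambda(\eta)=\frac{\log\log(16/\eta)}{\log(16/\eta)}.
\]

\begin{theorem}\label{thm:sym}
Consider a positively correlated Gaussian electorate and a strength function
$\nu$. Suppose that a transitive group of permutations of the voters preserves
both $\nu$ and the law of $U$. Let $\bar\rho=n^{-2}\sum_{i,j}\ip{u_i}{u_j}$ be
the average correlation. If $P(X_i=a)\ge P(X_i=b)+\delta$ with $\delta>0$, then
\[
P\big(\nu(V_b)>\nu(V_a)\big)\le C\delta^{-2}\lambda(\bar\rho).
\]
\end{theorem}

This has a converse. Suppose in addition that $k=2$, that $\nu$ comes from a
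monotone neutral $f$, and that $P(X_i=1)=\Phi(t)$ with $t>0$. The average
$\bar u$ of the $u_i$ satisfies $\ip{u_i}{\bar u}=|\bar u|^2=\bar\rho$, so the
bias is produced by translating a standard Gaussian vector by
$t\bar u/\bar\rho$. The Neyman--Pearson lemma gives
$P(f(X)=1)\le\Phi(t/\sqrt{\bar\rho})$. Hence, along a sequence of such
elections with $t$ fixed, $P(f(X)=1)\to1$ if and only if $\bar\rho\to0$,
whichever rules are used.

\begin{example}
Let the voters be the pairs $\{s,s'\}\subset\{1,\dots,d\}$, with $\binom d2$
odd. Let $\{s,s'\}$ vote for $1$ when $(g_s+g_{s'})/\sqrt2+t>0$, where the
$g_s$ are independent standard Gaussians. Then $\bar\rho=2/d$. A candidate wins
if, for some $s$, she is supported by all the pairs containing $s$. At most one
candidate can do this, and if neither does then the majority decides. Candidate
$1$ wins exactly when $\max_sg_s+\min_sg_s+\sqrt2t>0$, and
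$\sqrt{\log d}\,(\max_sg_s+\min_sg_s)$ has a continuous limit law. So a bias of
order $1/\sqrt{\log(1/\bar\rho)}$ is needed, and the bias required by
Theorem~\ref{thm:sym} is optimal up to a factor of order
$\sqrt{\log\log(1/\bar\rho)}$.
\end{example}

The positive results all come from one inequality. Call a set of vectors
\emph{acute} if any two of its elements have a non-negative inner product, and
call a vector-valued function acute if its range is acute.

\begin{theorem}\label{thm:var}
Equip $\R^d$ with the standard Gaussian measure and let $0<\eta\le1$. Let
$F:\R^d\to\R$ be Lipschitz, with $\nabla F=v_1+v_2$ almost everywhere, where
each $v_j$ is acute, $\E|v_j|^2\le1$ and $|\E v_j|^2\le\eta$. Then
\[
\Var F\le C\lambda(\eta).
\]
\end{theorem}

The main case is $v_2=0$; the second summand is needed only for $k\ge3$. If
$\nabla F$ takes values in an orthant, then the Gaussian form of Talagrand's
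inequality~\cite{Tal,CEL} gives the bound $C/\log(16/\eta)$, which is attained
by $\max_sx_s$. But an acute set need not fit into an orthant of any dimension,
even if it has only five elements~\cite{BS}. The positive semidefinite
matrices form another such set. We do not know whether the factor $\log\log$
is necessary.

We prove Theorem~\ref{thm:var} in Section~\ref{sec:var}. In the rest of this
section we deduce the other results.

\subsection{Proofs of the voting theorems}

Fix a positively correlated Gaussian electorate and two candidates $a\ne b$.
Regard $g=(g^0,\dots,g^{k-1})$ as a standard Gaussian vector in
$\R^d\otimes\R^k$, and let $\be_c$ be the basis vectors of $\R^k$. Define the
$2n$ margins
\[
Y_i=\min_{c\ne a}(U_{ia}-U_{ic}),\qquad Y_{n+i}=\max_{c\ne b}(U_{ic}-U_{ib}).
\]
Almost surely, $V_a=\{i:Y_i>0\}$ and $V_b=\{i:Y_{n+i}\le0\}$. Let $\mathcal U$
be an increasing family of subsets of $\{1,\dots,2n\}$, and let $A_s$ be the
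event that $\{j:Y_j>s\}\in\mathcal U$. We may ignore the trivial cases in which
$\mathcal U$ is empty or contains every set. Then $A_s=\{\Theta>s\}$, where
\[
\Theta(g)=\max_{S\in\mathcal U}\min_{j\in S}Y_j.
\]

Let $F$ be $\Theta$, or a truncation of a translate of $\Theta$. It is
continuous and piecewise affine. Almost everywhere, $\nabla F$ is either zero
or a vector of one of two kinds:
\[
u_i\otimes(\be_a-\be_c)\ \text{ with } c\ne a,\qquad
u_i\otimes(\be_c-\be_b)\ \text{ with } c\ne a,b.
\]
Write $u_F$ for the factor $u_i$, with $u_F=0$ where $\nabla F=0$. It is
determined by $\nabla F$, since we never have $u_i=-u_j$. Two vectors of the
same kind, with factors $u_i$ and $u_j$, have an inner product between $0$ and
$2\ip{u_i}{u_j}$. Splitting $\nabla F/\sqrt2$ according to kind therefore gives
acute functions $v_1,v_2$ with $|v_j|\le1$ and $|\E v_j|\le|\E u_F|$. By
Theorem~\ref{thm:var},
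\begin{equation}\label{eq:var}
|\E u_F|^2\le\eta\quad\text{implies}\quad\Var F\le C\lambda(\eta).
\end{equation}
Moreover, the unit vectors $z_i=u_i\otimes(\be_a-\be_b)/\sqrt2$ satisfy
\begin{equation}\label{eq:mono}
\ip{\nabla F}{z_i}\ge\ip{u_F}{u_i}/\sqrt2\ge0,
\end{equation}
so $F$ is non-decreasing in each direction $z_i$.

\begin{proposition}\label{prop:01}
Given $\delta,\epsilon>0$, there is a $\tau=\tau(\delta,\epsilon)>0$ such that
if $P(A_\delta)\ge\epsilon$ and
\[
P(A_0\mid U_{ia}>U_{ib})-P(A_0\mid U_{ia}<U_{ib})\le\tau\quad\text{for all }i,
\]
then $P(A_0)\ge1-\epsilon$.
\end{proposition}

\begin{proof}
We first find a bounded translation that makes $A_0$ almost certain. Then we
use the effects to show that this translation hardly changes $P(A_0)$.

We may assume that $\delta\le1$. Let $F_0=\min(\max(\Theta,0),\delta)$ and fix
$\beta\in(0,1/2)$. Choose $c_1,\dots,c_n\ge0$ to maximize the smooth function
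\[
\E F_0\Big(g+\sum_ic_iz_i\Big)-\beta\sum_ic_i.
\]
Since $0\le F_0\le1$, a maximizer exists and satisfies $\sum_ic_i\le1/\beta$.
Put $w=\sum_ic_iz_i$ and $F(g)=F_0(g+w)$. No $c_i$ can be profitably increased,
so $\E\ip{\nabla F}{z_i}\le\beta$. By~\eqref{eq:mono},
$\ip{\E u_F}{u_i}\le2\beta$ for all $i$. As $\E u_F$ is a convex combination of
$0,u_1,\dots,u_n$, it follows that $|\E u_F|^2\le2\beta$. Also $F\ge F_0$, so
$P(F=\delta)\ge\epsilon$. By~\eqref{eq:var},
\[
\delta^2\epsilon\,P(F=0)\le\Var F\le C\lambda(2\beta).
\]
We fix $\beta=\beta(\delta,\epsilon)$ so small that this gives
\begin{equation}\label{eq:shifted}
P(\Theta(g+w)>0)\ge1-\epsilon/2.
\end{equation}

Let $\chi$ be the indicator of $A_0$, and let $z$ be a unit vector in the cone
generated by the $z_i$. The function $y\mapsto\E[\chi\mid\ip zg=y]$ is
non-decreasing, so its derivative is a positive measure $\mu_z$ of mass at most
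one. Integration by parts gives
\[
\E[\chi\ip zg]=\int\phi\,d\mu_z.
\]
For a standard Gaussian $Z$ and all $y,t\in\R$,
\[
P(Z>y\mid Z>t)-P(Z>y\mid Z<t)\ge\Phi(-|y|)\ge\phi(y)^2.
\]
Indeed, the left side equals $P(Z>y)/P(Z>t)$ if $y\ge t$, and $P(Z<y)/P(Z<t)$
otherwise. The second inequality follows by integrating
$\phi(|y|+x)\ge\phi(y)e^{-y^2/2-x^2}$ over $x>0$. The event $U_{ia}>U_{ib}$ has
the form $\ip{z_i}g>t$, so our hypothesis gives
$\int\phi^2\,d\mu_{z_i}\le\tau$. By Cauchy--Schwarz,
$\E[\chi\ip{z_i}g]\le\sqrt\tau$, and hence $\E[\chi\ip wg]\le\sqrt\tau/\beta$.

If $w=0$ we are done. Otherwise write $w=sz$ with $|z|=1$ and
$0<s\le1/\beta$. For any $R>0$, treating $|y|>R$ and $|y|\le R$ separately,
\begin{align*}
P(\Theta(g+w)>0)-P(A_0)&=\int\big(\Phi(y)-\Phi(y-s)\big)\,d\mu_z(y)\\
&\le\Phi(s-R)+\frac{s}{\phi(R)}\int\phi\,d\mu_z\\
&\le\Phi(1/\beta-R)+\frac{\sqrt\tau}{\beta\phi(R)}.
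\end{align*}
Choose $R$ and then $\tau$ to make each term at most $\epsilon/4$, and
apply~\eqref{eq:shifted}.
\end{proof}

Theorem~\ref{thm:russo} follows by taking $k=2$, $a=1$ and $b=0$, so that
$Y_i=\sqrt2G_i$, and letting $\mathcal U$ be given by $f$ on the first $n$
coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
Let $\mathcal U$ consist of the sets $S$ for which
\[
\nu(\{i\le n:i\in S\})\ge\nu(\{i\le n:n+i\notin S\}).
\]
This family is increasing, and $A_0$ is almost surely the event
$\nu(V_a)\ge\nu(V_b)$. On that event $f(X)\ne b$.

The bias implies that $m_{ia}>m_{ib}$. Exchanging these two means turns
$P(X_i=a)$ into $P(X_i=b)$, and it changes the law of $(U_{ic})_c$ by at most
$(m_{ia}-m_{ib})/\sqrt\pi$ in total variation. Hence $m_{ia}-m_{ib}\ge\delta$.
Now replace $m_{ia}$ and $m_{ib}$ by their average, for every $i$. Every margin
$Y_j$ decreases by at least $\delta/2$. The new electorate is symmetric in $a$
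and $b$, so it has $\nu(V_a)\ge\nu(V_b)$ with probability at least $1/2$. In
the original electorate, therefore,
\begin{equation}\label{eq:half}
P(A_{\delta/2})\ge1/2.
\end{equation}
We may assume that $\epsilon\le1/2$, and then Proposition~\ref{prop:01}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Take the same $\mathcal U$, and assume without loss of generality that the
$u_i$ span $\R^d$. Each permutation $\gamma$ in the group induces an orthogonal
map $O_\gamma$ with $O_\gamma u_i=u_{\gamma(i)}$, and $\Theta$ is invariant
under $O_\gamma\otimes I$. So $\E u_\Theta$ is fixed by every $O_\gamma$. It is
a convex combination of the $u_i$, and averaging over the group shows that it
equals $\bar u$. Since $|\bar u|^2=\bar\rho$, \eqref{eq:var}
and~\eqref{eq:half} give
\[
\tfrac12(\delta/2)^2P(\Theta\le0)\le\Var\Theta\le C\lambda(\bar\rho).\qedhere
\]
\end{proof}

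The idea for part (b) is that a large group of slightly contrary voters reveals
the negation of a single vote. A monotone rule can use this to imitate a
non-monotone one.

\begin{proof}[Proof of Theorem~\ref{thm:main} (b)]
Let $\Phi(t)=4/7$, let $r>0$ be small and let $N$ be even. There are seven
\emph{leaders}, indexed by the points of the Fano plane, with independent
standard Gaussian signals $G_i$. Each leader $i$ has $N$ \emph{opponents}, with
signals $-rG_i+\sqrt{1-r^2}\,\xi$, where the $\xi$ are further independent
standard Gaussians. A voter votes for $1$ when her signal exceeds $-t$. All
correlations are at least $-r$. Given the leaders' signals, the opponents of
$i$ vote for $0$ independently with probability $\psi(G_i)$, where
$\psi(y)=\Phi\big((ry-t)/\sqrt{1-r^2}\big)$ is strictly increasing.

Call a coalition \emph{decisive} if, for some line, it contains the three
leaders on the line and more than $\psi(-t)N$ opponents of each leader off the
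line. Any two lines meet, so any two decisive coalitions do. Let $f$ elect a
candidate whose supporters are decisive if there is one, and let the majority
decide otherwise. This rule is monotone and neutral.

Let $D$ be the event that the set of leaders voting for $0$ is exactly a line.
With probability tending to one as $N\to\infty$, more than $\psi(-t)N$
opponents of $i$ vote for $0$ if and only if $i$ votes for $1$. When this holds
for all $i$, the coalition $V_0$ is decisive if and only if $D$ occurs. If
$\max_iG_i<t/r$, then the majority is for $1$ with conditional probability
tending to one. Hence
\[
\limsup_{N\to\infty}P\big(\{f(X)=0\}\,\triangle\,D\big)\le7\Phi(-t/r).
\]
We have $P(D)=7(3/7)^3(4/7)^4>1/20$. Each point lies on three of the seven
lines, so $D$ is independent of the vote of any one leader. The vote of an
opponent agrees with the indicator of $\xi>-t$, which is independent of $D$,
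with probability tending to one as $r\to0$. Taking $r$ small and then $N$
large makes every $|e_i|$ at most $\tau$ and $P(f(X)=0)$ at least $1/20$.
\end{proof}

\section{The variance inequality}\label{sec:var}

The proof of Theorem~\ref{thm:var} sets two facts against each other. An acute
random vector with a small mean is nearly uncorrelated with every Gaussian
vector, however the two are coupled. On the other hand, a Hermite coefficient
of $F$ of low degree always produces a Gaussian vector that is correlated with
the corresponding part of $\nabla F$. The second fact is the harder one. It is
where we use that $\nabla F$ is a gradient, through the symmetry of its
coefficients.

We write $\|M\|_q$ for the Schatten $q$-norm of a matrix, $\|T\|_2$ for the
Euclidean norm of a tensor, and $\preceq$ for the positive semidefinite order.
For a function $v$ on Gaussian space, $v^{(j)}$ is its Hermite component of
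degree $j$. For $|\rho|\le1$,
\[
N_\rho v(x)=\E\,v\big(\rho x+\sqrt{1-\rho^2}\,g\big)=\sum_j\rho^jv^{(j)}(x).
\]
The closed convex cone generated by an acute set is acute, so conditional
expectations and the operators $N_\rho$ preserve acuteness.

The first fact comes from the sign of a power series. Related uses of such
series appear in~\cite{DNS}.

\begin{proposition}\label{prop:thin}
Let $W$ be an acute random vector in $\R^d$ with $\E|W|^2\le1$ and
$|\E W|^2\le\eta$, where $0<\eta\le1$. Let $Z$ be a standard Gaussian vector in
$\R^d$ on the same probability space. Then for every matrix $B$,
\[
|\E\ip W{BZ}|\le\sqrt2\,\eta^{1/4}\|B\|_2.
\]
\end{proposition}

\begin{proof}
Let $w(z)=\E[W\mid Z=z]$ and $\rho=\sqrt\eta$. Since $w$ and $N_{-\rho}w$ take
values in the same acute cone,
\[
0\le\E\ip w{N_{-\rho}w}=\sum_j(-\rho)^j\E|w^{(j)}|^2
\le\eta-\rho\,\E|w^{(1)}|^2+\rho^2.
\]
Thus $\|\E WZ^T\|_2^2=\E|w^{(1)}|^2\le2\sqrt\eta$, and we apply
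Cauchy--Schwarz.
\end{proof}

\subsection{Gaussian matrices and tensors}

Think of a random subspace as \emph{unpredictable} if its orthogonal projection
$\Pi$ satisfies $\E\Pi\preceq\theta I$ for a small $\theta$. The columns of a
Gaussian matrix can lie in an unpredictable subspace, as they do when there is
a single column. So can its rows. We show that the two cannot happen together.

The splitting into a row part and a column part below is in the spirit
of~\cite{LPP}. We use the non-commutative Khintchine inequality with Buchholz's
constant~\cite{Buch}: a symmetric matrix $J$ with centered jointly Gaussian
entries satisfies $\E\tr J^6\le15\tr\big((\E J^2)^3\big)$.

\begin{proposition}\label{prop:matrix}
Let $M=\sum_lg_lM_l$, where the $M_l$ are finitely many rectangular matrices
and the $g_l$ are independent standard Gaussians. Let $\Pi,\Pi'$ be orthogonal
projections, which may depend on the $g_l$, with $\E\Pi\preceq\theta I$ and
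$\E\Pi'\preceq\theta I$. Then
\[
\E\|\Pi M\Pi'\|_2^2\le8\theta^{2/3}\,\E\|M\|_2^2.
\]
\end{proposition}

\begin{proof}
For matrices $W_l$ of the same shape as the $M_l$, put $R=\sum_lW_lW_l^T$ and
$Q=\sum_lW_l^TW_l$. The function
\[
\tfrac14(\tr R^2+\tr Q^2)-\sum_l\tr(W_l^TM_l)
\]
tends to infinity with $(W_l)$, so it has a minimizer. There its gradient
vanishes, which says that $M_l=RW_l+W_lQ$. With $W=\sum_lg_lW_l$ we have
$M=RW+WQ$, and
\[
\sigma:=\E\|M\|_2^2=\tr R^3+\tr Q^3+2\,\E\|R^{1/2}WQ^{1/2}\|_2^2
\ge\tr R^3+\tr Q^3.
\]
The Khintchine inequality for
$J=\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$ gives
$\E\|W\|_6^6\le8\sigma$.

For a unit vector $x$, Jensen's inequality gives
$\ip x{R^2x}^{3/2}\le\ip x{R^3x}$. Summing over an orthonormal eigenbasis of
$\Pi R^2\Pi$ in the range of $\Pi$, we get $\|\Pi R\|_3^3\le\tr(\Pi R^3)$. Hence
$\E\|\Pi R\|_3^3\le\theta\sigma$. By H\"older's inequality, first for Schatten
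norms and then for expectations,
\[
\E\|\Pi RW\|_2^2\le\big(\E\|\Pi R\|_3^3\big)^{2/3}\big(\E\|W\|_6^6\big)^{1/3}
\le2\theta^{2/3}\sigma.
\]
The same bound holds for $WQ\Pi'$, and
$\|\Pi M\Pi'\|_2\le\|\Pi RW\|_2+\|WQ\Pi'\|_2$.
\end{proof}

Now contract one index of a tensor with a Gaussian vector. By
Proposition~\ref{prop:matrix}, essentially at most one of the remaining indices
becomes unpredictable. If we always contract that index next, we end with a
matrix that still has a predictable side. This is reminiscent of the maximum
adjacency orderings used for minimum cuts~\cite{NI}. The next proof makes it
precise.

\begin{proposition}\label{prop:tensor}
Let $T$ be a symmetric tensor of order $p\ge2$ on $\R^d$. Let $g_3,\dots,g_p$ be
independent standard Gaussian vectors, and let $H$ be the symmetric matrix
$T(\cdot,\cdot,g_3,\dots,g_p)$. Suppose that $\kappa>0$ and
$\E\|HB\|_1\le\kappa\|B\|_2$ for every deterministic $d\times d$ matrix $B$. Then
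\[
\|T\|_2^2\le p^{13p}\kappa^2.
\]
\end{proposition}

\begin{proof}
We begin by using duality to find a positive definite matrix $D$, depending on
$g_3,\dots,g_p$, such that
\begin{equation}\label{eq:dual}
\E D\preceq3\kappa I\quad\text{and}\quad\E\tr(HD^{-1}H)\le3\kappa.
\end{equation}
Let $\mathcal C$ be the set of symmetric matrices that are
$\succeq\E D+\E\tr(HD^{-1}H)\,I$ for some $D$ for which both expectations are
finite. It is non-empty, and it is convex because the matrix inverse is convex.
It suffices to show that $3\kappa I\in\mathcal C$. If not, there is a symmetric
$\Sigma\ne0$ with $\tr(\Sigma M)\ge3\kappa\tr\Sigma$ for all $M\in\mathcal C$.
Since $\mathcal C$ is closed upwards, $\Sigma\succeq0$, and we may take
$\tr\Sigma=1$. For $s>0$, let
\[
B=(\Sigma+sI)^{1/2},\qquad D=B^{-1}(BH^2B+sI)^{1/2}B^{-1}.
\]
Then $\tr(\Sigma D)\le\tr(B^2D)\le\|HB\|_1+d\sqrt s$ and
$\tr(HD^{-1}H)\le\|HB\|_1$. So $3\kappa\le2\kappa\sqrt{1+ds}+d\sqrt s$, which is
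false for small $s$. This proves~\eqref{eq:dual}.

Let $K=32p^4$. For $2\le m\le p$, define
\[
T_m=T(\cdot,\dots,\cdot,g_{m+1},\dots,g_p),\qquad
R_m=\frac{K^{m-p}}{3\kappa p}\,\E[D\mid g_{m+1},\dots,g_p].
\]
Thus $T_m$ is a symmetric tensor of order $m$. Let $\Lambda_{m,i}$ be the
operator on such tensors that acts as the identity on index $i$ and as
$(I+R_m)^{-1}$ on each of the other $m-1$ indices. By symmetry,
\[
\alpha_m=\E\ip{T_m}{\Lambda_{m,i}T_m}
\]
does not depend on $i$. The second bound in~\eqref{eq:dual} controls
$\alpha_2$, and the first gives $R_p\preceq I/p$. Hence
\begin{equation}\label{eq:ends}
\alpha_2\le9pK^{p-2}\kappa^2\quad\text{and}\quad\alpha_p\ge\|T\|_2^2/e.
\end{equation}
We claim that
\begin{equation}\label{eq:step}
\alpha_{m+1}\le2ep\,\alpha_m\qquad\text{for }2\le m<p.
\end{equation}

Fix $g_{m+2},\dots,g_p$, and write $\E'$ for the expectation over $g_{m+1}$.
The matrix $G=I+R_{m+1}=I+K\E'R_m$ is then fixed. Put
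\[
S=(G^{-1/2})^{\otimes m}T_m,\qquad\tilde R=G^{-1/2}R_mG^{-1/2}.
\]
The tensor $S$ is linear in $g_{m+1}$, and
\begin{equation}\label{eq:S}
\E'\|S\|_2^2=\ip{T_{m+1}}{\Lambda_{m+1,m+1}T_{m+1}}.
\end{equation}
Let $\Pi$ project onto the eigenvectors of $\tilde R$ with eigenvalue greater
than $1/p$. Since $\Pi\preceq p\tilde R$ and $\E'\tilde R\preceq I/K$, we have
$\E'\Pi\preceq I/(32p^3)$. Since $G\succeq I$,
\[
G^{1/2}(I+R_m)^{-1}G^{1/2}=(G^{-1}+\tilde R)^{-1}\succeq(I+\tilde R)^{-1}
\succeq\frac{I-\Pi}{1+1/p}.
\]
Let $\Pi_j$ denote $\Pi$ acting on index $j$. Using the last display on the
indices $j\ne i$, and $G\succeq I$ on index $i$, we obtain
\[
\ip{T_m}{\Lambda_{m,i}T_m}\ge\frac1e\Big\langle S,\prod_{j\ne i}(I-\Pi_j)S\Big\rangle.
\]
The $\Pi_j$ are commuting projections, and on each joint eigenspace one checks
that
\[
\sum_{i=1}^m\prod_{j\ne i}(I-\Pi_j)\succeq I-\sum_{i<j}\Pi_i\Pi_j.
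\]
For $i<j$, view $S$ as a matrix whose rows correspond to index $i$ and whose
columns correspond to all the other indices. Then $\Pi_i$ acts on the left and
$\Pi_j$ on the right, so Proposition~\ref{prop:matrix} gives
$\E'\|\Pi_i\Pi_jS\|_2^2\le p^{-2}\E'\|S\|_2^2$. There are at most $p^2/2$ pairs,
and therefore
\[
\sum_{i=1}^m\E'\ip{T_m}{\Lambda_{m,i}T_m}\ge\frac1{2e}\E'\|S\|_2^2.
\]
Taking expectations and using~\eqref{eq:S} proves~\eqref{eq:step}.

Finally, \eqref{eq:ends} and~\eqref{eq:step} give
$\|T\|_2^2\le9ep\,(64ep^5)^{p-2}\kappa^2\le p^{13p}\kappa^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

Replace $F$ by $F/2$, so that $v=\nabla F=(v_1+v_2)/2$ satisfies $\E|v|^2\le1$
and $|\E v|^2\le\eta$. Let $L=\log(16/\eta)$ and $J=\lceil L\rceil\ge3$. Let
$T^{(p)}$ be the symmetric tensor for which the leading term of $F^{(p)}$ is
$T^{(p)}(x,\dots,x)/p!$. Then
\begin{equation}\label{eq:parseval}
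\Var F=\sum_{p\ge1}\frac{\|T^{(p)}\|_2^2}{p!},\qquad
\sum_{p\ge1}p\,\frac{\|T^{(p)}\|_2^2}{p!}=\E|v|^2\le1.
\end{equation}
We will show that
\begin{equation}\label{eq:level}
\|T^{(p)}\|_2^2\le J^{21p}e^{-L/2}\qquad\text{for }1\le p\le J.
\end{equation}
For $p=1$ this holds because $T^{(1)}=\E v$.

Let $2\le p\le J$, $\ell=p-1$ and $T=T^{(p)}$. Take independent standard
Gaussian vectors $g_2,\dots,g_p$, let $H=T(\cdot,\cdot,g_3,\dots,g_p)$, and fix
$B$ with $\|B\|_2=1$. By polar decomposition there is an orthogonal matrix $O$,
depending measurably on $H$, such that $\tr(HBO)=\|HB\|_1$. Since $g_2$ is
independent of $H$, the vector $Z=Og_2$ is standard Gaussian, and
\[
\E\ip{Hg_2}{BZ}=\E\|HB\|_1.
\]

For signs $s=(s_2,\dots,s_p)$, the vector $x_s=\ell^{-1/2}\sum_js_jg_j$ is
standard Gaussian. For $|\rho|\le1/2$, define
\[
q(\rho)=2^{-\ell}\sum_ss_2\cdots s_p\,\E\ip{N_\rho v(x_s)}{BZ}=\sum_{j\ge0}q_j\rho^j.
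\]
Proposition~\ref{prop:thin} applies to $N_\rho v_1(x_s)$ and to
$N_\rho v_2(x_s)$, so $|q(\rho)|\le\sqrt2\eta^{1/4}\le3e^{-L/4}$. The
coefficient $q_j$ is obtained by putting $v^{(j)}$ in place of $N_\rho v$, so
$|q_j|\le1$ by Cauchy--Schwarz. The polynomial $v^{(\ell)}(x)$ is
$T(\cdot,x,\dots,x)/\ell!$ plus terms of lower degree. The signed average over
$s$ removes every term that does not involve all of $g_2,\dots,g_p$, and it
leaves $\ell^{-\ell/2}Hg_2$. Thus
\[
q_\ell=\ell^{-\ell/2}\,\E\|HB\|_1.
\]

On $[-1/2,1/2]$, the polynomial $\sum_{j\le J}q_j\rho^j$ is bounded by
$3e^{-L/4}+2^{-J}\le4e^{-L/4}$. By Markov's inequality for polynomials,
differentiating a polynomial of degree at most $J$ multiplies its supremum norm
on this interval by at most $2J^2$. Differentiating $\ell$ times and using
$\ell^{\ell/2}\le\ell!$, we get
\[
\E\|HB\|_1\le\ell!\,q_\ell\le4(2J^2)^pe^{-L/4}.
\]
This holds for every $B$ with $\|B\|_2=1$, so Proposition~\ref{prop:tensor}
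gives
\[
\|T\|_2^2\le16\,p^{13p}(2J^2)^{2p}e^{-L/2}\le J^{21p}e^{-L/2},
\]
which is~\eqref{eq:level}.

To finish, let $p_0=L/(84\log J)$. By~\eqref{eq:level}, the degrees $p\le p_0$
contribute at most $2e^{-L/4}$ to $\Var F$. By~\eqref{eq:parseval}, the degrees
$p>p_0$ contribute at most $1/p_0$. Hence $\Var F\le C(\log L)/L=C\lambda(\eta)$.
\qed

\end{document}
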